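\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}

\newcommand{\x}{\mathrm{x}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\title{\bf A short proof of consistency\\ for stochastic regression trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives a short, self-contained proof of the theorem of He and Hahn that a single XBART tree is consistent when the variation of the mean function vanishes along the theoretical tree. A Chernoff bound shows that every sampled cutpoint nearly maximizes the population split criterion, and compactness of the space of infinite trees shows that near maximization is enough. No stochastic equicontinuity, Gumbel perturbation, truncation or covering number theory is required. The proof also yields almost sure convergence, permits sub-exponential errors, and lowers the factor $(\log n)^9$ in the depth restriction to $(\log n)^4$.
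\end{abstract}

\section{Introduction}

Regression trees such as CART \citep{breiman1984} are easy to grow but hard to analyze, because each cell depends on the responses through all of the cuts above it. Accelerated Bayesian Additive Regression Trees, or XBART \citep{he2019,he2023}, adds a second source of randomness: cutpoints are drawn in proportion to the marginal likelihood of the BART model \citep{chipman2010}. The main theorem of \citet[Theorem 1]{he2023} says that one such tree is $\mathcal{L}^2$ consistent, provided that the mean function becomes nearly constant on the cells of the \emph{theoretical tree}, which is grown from the population split criterion.

The only proof of this theorem that we know has many stages. Sampling is rewritten as maximization with Gumbel noise, the limit of the perturbed criterion is computed, and a supplement shows that the criterion is stochastically equicontinuous in the whole sequence of cuts, on cells that contain a cube of fixed size. The rest is taken from \citet{scornet2015}. They show that empirical cuts lie close to theoretical cuts, deduce that the variation on empirical cells is small, verify the hypotheses of Theorem 10.2 of \citet{gyorfi2002} for a truncated estimator, and remove the truncation. \citet{elie2022} also compare empirical and theoretical cells, under restrictions on the leaf sizes. More direct analyses of CART rely on a quantitative guarantee of progress at each split, which comes from additivity \citep{klusowski2024} or from assuming sufficient impurity decrease \citep{chi2022,mazumder2023}. The hypothesis of He and Hahn supplies no such guarantee.

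The present paper observes that none is needed, and that the location of the sampled cuts need not be tracked either. We record only the \emph{regret} of a cut, the amount by which it falls short of maximizing the population criterion. Once that criterion is weighted by volume, it is continuous over all boxes, including those that collapse. Regret and approximation error are then continuous functions on a compact space of trees, and the finite intersection property converts small regret into small error. The estimate that bounds the regret also bounds the error of the leaf parameters, so a separate theory of estimation error is unnecessary. Section \ref{sec:algorithm} describes the estimator and Section \ref{sec:consistency} contains the entire proof.

Several ingredients are borrowed. Theoretical trees and the reduction to a fixed depth are due to \citet{scornet2015}. Uniform concentration over boxes is a standard tool \citep{wager2015,chi2022}, which \citet{mazumder2023} and \citet{xu2026} apply to the volume-weighted CART criterion and to cell averages. That sampling with exponential weights nearly maximizes is the familiar guarantee for the exponential mechanism \citep{mcsherry2007}. The compactness step is in the spirit of the consistency argument of \citet{wald1949}, with an entire infinite tree as the parameter.

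\section{Growing a single tree stochastically}\label{sec:algorithm}

The data $(\x_1,y_1),\dots,(\x_n,y_n)$ are independent copies of $(\x,Y)$, where $\x=(\x^{(1)},\dots,\x^{(p)})$ is uniform on $[0,1]^p$, and the target is $f(\x)=\E[Y\mid\x]$. A \emph{box} is a set $A=\prod_j(\alpha_j,\beta_j]\subseteq(0,1]^p$, possibly empty, and $|A|$ is its volume. A \emph{cutpoint} is a pair $c=(j,t)\in\{1,\dots,p\}\times[0,1]$. It divides $A$ into
\[
A_c^L=A\cap\{\x^{(j)}\le t\},\qquad A_c^R=A\cap\{\x^{(j)}>t\}.
\]

Fix a model variance $\sigma^2>0$, which need not be the true error variance, and a prior variance $\tau>0$ for the leaf parameters. Put $\lambda=\sigma^2/\tau$. Let $N_A$ be the number of observations in $A$ and $S_A$ the sum of their responses, and define
\[
m_A=\frac{S_A}{N_A+\lambda},\qquad
\ell(A)=\frac{m_AS_A}{2\sigma^2}-\frac12\log\Big(1+\frac{N_A}{\lambda}\Big),\qquad
\ell(A,c)=\ell(A_c^L)+\ell(A_c^R).
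\]
Up to a term that does not involve $c$, the quantity $\ell(A,c)$ is the log marginal likelihood of the split.

As in the theorem of He and Hahn, there is no variable subsampling and no null cutpoint. Starting from $(0,1]^p$, each node $A$ with $N_A\ge2$ and depth less than $d_n$ is split. Its candidate cutpoints are the pairs $(j,\x_i^{(j)})$ with $\x_i\in A$; those that leave one child without data may be kept or discarded. A candidate $\hat c$ is drawn with probability proportional to $e^{\ell(A,\hat c)}$. On each leaf $A$, the fit $\widehat f_n$ equals the posterior draw
\begin{equation}\label{eq:leaf}
\mu_A=m_A+\frac{\sigma Z_A}{\sqrt{N_A+\lambda}},
\end{equation}
where the $Z_A$ are independent standard Gaussian variables.

\section{Consistency}\label{sec:consistency}

We begin with the theorem. Its structural hypothesis, Condition \ref{cond}, is stated in Section \ref{sec:notation}.

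\begin{theorem}\label{main}
Suppose that Condition \ref{cond} holds and that $\E[e^{a|Y|}\mid\x]\le K$ for some constants $a,K>0$. If $d_n\to\infty$ and $2^{d_n}(\log n)^4/n\to0$, then
\[
\int_{[0,1]^p}\big(\widehat f_n(\x)-f(\x)\big)^2\,d\x\longrightarrow0
\]
both in expectation and almost surely.
\end{theorem}

The moment assumption holds when $f$ is bounded and the errors are Gaussian, and the depth restriction follows from $(2^{d_n}-1)(\log n)^9/n\to0$. Theorem \ref{main} therefore contains Theorem 1 of \citet{he2023}. Their assumption that $f$ is continuous will not be used.

Section \ref{sec:sampling} shows that the sampled tree has small regret and accurate leaves, and Section \ref{sec:compact} shows that this suffices.

\subsection{Notation and theoretical trees}\label{sec:notation}

The letter $C$ and the symbol $\lesssim$ stand for constants that depend only on $p,a,K,\sigma,\tau$ and may change from one use to the next. By Jensen's inequality, $|f|\le M:=a^{-1}\log K$. Throughout, $n\ge2$ is large enough that $2^{d_n}\le n$.

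Write $\bar f_A$ for the average of $f$ on $A$, with $\bar f_\emptyset=0$, and set
\[
H(A)=|A|\bar f_A^{\,2}=\max_{|z|\le M}\int_A(2zf-z^2),\qquad H(A,c)=H(A_c^L)+H(A_c^R).
\]
The second expression for $H(A)$ shows that
\begin{equation}\label{eq:H}
H(A,c)\ge H(A)\qquad\text{and}\qquad|H(A)-H(B)|\le3M^2|A\triangle B|.
\end{equation}

A \emph{tree} $T$ assigns a cutpoint $c_v$ to each node $v$ of the infinite binary tree. This determines a cell $A_v$ at each node, starting from $(0,1]^p$ at the root. Let $|v|$ be the depth of $v$, and let $A_k(\x)$ be the cell of depth $k$ that contains $\x$. The \emph{regret} at $v$ and the \emph{approximation error} at depth $k$ are
\begin{align*}
r_v(T)&=\max_cH(A_v,c)-H(A_v,c_v),\\
R_k(T)&=\sum_{|v|=k}\int_{A_v}(f-\bar f_{A_v})^2=\int f^2-\sum_{|v|=k}H(A_v).
\end{align*}
By \eqref{eq:H}, the maximum is attained and $M^2\ge R_0\ge R_1\ge\cdots$.

The theoretical split criterion of He and Hahn at a node $A$ is $H(A,c)/(\sigma^2|A|)$. A \emph{theoretical tree} maximizes it at every nonempty node; equivalently, all of its regrets are zero.

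\begin{condition}[Vanishing total variation]\label{cond}
In any theoretical tree, and for all $\x\in(0,1)^p$,
\[
\Delta(f,A_k(\x)):=\sup_{\x',\x''\in A_k(\x)}|f(\x')-f(\x'')|\longrightarrow0\qquad\text{as }k\to\infty.
\]
\end{condition}

\begin{remark}
This is Condition 1 of \citet{he2023}, whose cut values also range over the closed interval $[0,1]$. The random parameter in their notation does not enter the theoretical criterion, so theoretical trees differ only through ties. They specify no rule for ties, and the argument of \citet{scornet2015} on which they rely works with the set of all optimal sequences of cuts. We have made this quantifier explicit. Appendix \ref{sec:ties} shows that the theorem becomes false if the condition is required of just one theoretical tree.
\end{remark}

We regard the XBART tree as an infinite tree $T_n$ by placing the cutpoint $(1,1)$, which sends a whole cell to the left, at and below each leaf. The nonempty cells of depth $d_n$ are then exactly the leaves.

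\subsection{From XBART sampling to approximate optimization}\label{sec:sampling}

A single variable of logarithmic size controls all of the randomness.

\begin{lemma}[Uniform deviations]\label{lem:W}
There is a random variable $W=W_n\ge1$ with $\E e^W\le n^C$ such that
\begin{enumerate}
\item[(a)] $|y_i|\lesssim W$ for every $i$, and $|Z_A|\le W$ for every leaf $A$;
\item[(b)] $\ell(A,c)\le\ell(A,\hat c)+W$ at every split node $A$, for every candidate $c$;
\item[(c)] $\big|N_A-n|A|\big|+\big|S_A-n|A|\bar f_A\big|\lesssim W\sqrt{1+n|A|}$ for every box $A$.
\end{enumerate}
\end{lemma}

\begin{proof}
We list at most $n^C$ variables $U$, each with $\E e^U\lesssim n$, and take $W$ to be the maximum of these and $1$. Then $\E e^W\le e+\sum\E e^U\le n^C$.

For (a), list the variables $a|y_i|$ and $|Z_A|$. For (b), list $U=\max_c\ell(A,c)-\ell(A,\hat c)$, the maximum being over candidates, at each of the fewer than $n$ nodes of depth below $d_n$. Take $U=0$ if the node is not split. Given the data and the node,
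\[
\E e^U=\sum_c\frac{e^{\ell(A,c)}}{\sum_{c'}e^{\ell(A,c')}}\cdot\frac{\max_{c'}e^{\ell(A,c')}}{e^{\ell(A,c)}}\le pn.
\]

For (c), let $g(y)$ be one of the nonnegative functions $1$, $y^+$, $y^-$, and put
\[
D(A)=\sum_{i=1}^ng(y_i)\one_A(\x_i)-n\E[g(Y)\one_A(\x)].
\]
It suffices to show $|D(A)|\lesssim W\sqrt{1+n|A|}$. We have $e^z\le1+z+z^2e^{|z|}$ and $\E[g(Y)^2e^{ag(Y)/2}\mid\x]\lesssim1$. Hence, for $|\theta|\le a/2$,
\[
\E e^{\theta g(Y)\one_A(\x)}\le\exp\big(\theta\,\E[g(Y)\one_A(\x)]+C\theta^2|A|\big),
\qquad\text{so}\qquad\E e^{\theta D(A)}\le e^{C\theta^2n|A|}.
\]
Taking $\theta=\pm a/(2\sqrt{1+n|A|})$ shows that $U=a|D(A)|/(2\sqrt{1+n|A|})$ has $\E e^U\lesssim1$. List these variables for the three choices of $g$ and the at most $(n+1)^{2p}$ grid boxes, whose endpoints are multiples of $1/n$. Any box lies between grid boxes $A'\subseteq A\subseteq A''$ with $|A''\setminus A'|\le2p/n$. Since $g\ge0$ and $\E[g(Y)\mid\x]\lesssim1$, we have $D(A')-C\le D(A)\le D(A'')+C$, and the bound follows.
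\end{proof}

Markov's inequality gives $\mathbb{P}(W>C\log n+t)\le e^{-t}$. By integration and the Borel--Cantelli lemma,
\begin{equation}\label{eq:size}
\E W^4\lesssim(\log n)^4,\qquad W=O(\log n)\ \text{ almost surely}.
\end{equation}
The next lemma is deterministic, once we discard the null event that two observations share a coordinate.

\begin{lemma}[Accurate leaves and small regret]\label{lem:regret}
For every leaf $A$ and every node $v$ with $|v|<d_n$,
\[
|A|(\mu_A-\bar f_A)^2\lesssim\frac{W^4}{n},\qquad r_v(T_n)\lesssim\frac{W^2}{\sqrt n}.
\]
\end{lemma}

\begin{proof}
Let $A$ be any box. By (c) and the inequality of arithmetic and geometric means, $n|A|\le N_A+CW^2+\frac12(1+n|A|)$. Thus
\begin{equation}\label{eq:volume}
n|A|\lesssim W^2(N_A+\lambda).
\end{equation}
The definitions of $m_A$ and $\ell(A)$ give the identities
\begin{align*}
(\lambda+n|A|)(m_A-\bar f_A)&=(S_A-n|A|\bar f_A)-m_A(N_A-n|A|)-\lambda\bar f_A,\\
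2\sigma^2\ell(A)-nH(A)&=m_A(S_A-n|A|\bar f_A)+n|A|\bar f_A(m_A-\bar f_A)-\sigma^2\log(1+N_A/\lambda).
\end{align*}
Inserting (c) and $|m_A|\le\max_i|y_i|\lesssim W$, we obtain in turn
\begin{equation}\label{eq:uniform}
|m_A-\bar f_A|\lesssim\frac{W^2}{\sqrt{1+n|A|}},\qquad|2\sigma^2\ell(A)-nH(A)|\lesssim W^2\sqrt n.
\end{equation}
If $A$ is a leaf, then \eqref{eq:leaf}, (a), \eqref{eq:volume} and \eqref{eq:uniform} give
\[
|A|(\mu_A-\bar f_A)^2\le2|A|(m_A-\bar f_A)^2+\frac{2\sigma^2W^2|A|}{N_A+\lambda}\lesssim\frac{W^4}{n}.
\]

Now let $A=A_v$ with $|v|<d_n$. By \eqref{eq:volume}, a box holding at most one observation has volume $\lesssim W^2/n$. This settles the case $N_A\le1$, because $r_v\le M^2|A|$. Otherwise $A$ is split. Let $c^*=(j,t)$ maximize $H(A,\cdot)$. Among the candidates on variable $j$, let $c$ be the largest that does not exceed $t$, or the smallest if all of them exceed $t$. The part of $A$ between $c$ and $c^*$ is a box holding at most one observation. Applying \eqref{eq:H}, \eqref{eq:uniform}, (b) and \eqref{eq:uniform} again,
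\begin{align*}
nH(A,c^*)\le nH(A,c)+CW^2&\le2\sigma^2\ell(A,c)+CW^2\sqrt n\\
&\le2\sigma^2\ell(A,\hat c)+CW^2\sqrt n\le nH(A,\hat c)+CW^2\sqrt n.\qedhere
\end{align*}
\end{proof}

\subsection{Sufficiency of small regret}\label{sec:compact}

\begin{lemma}[Compactness]\label{lem:compact}
Under Condition \ref{cond}, for each $\eta>0$ there is an integer $k\ge1$ such that every tree $T$ satisfies
\[
R_k(T)\le\eta+M^2k\max_{|v|<k}r_v(T).
\]
\end{lemma}

\begin{proof}
The space of trees is a countable product of copies of $\{1,\dots,p\}\times[0,1]$, so it is compact. Each of $R_k$ and $r_v$ depends on finitely many cutpoints, and moving one cut value by $\delta$ alters any cell by a set of volume at most $\delta$. By \eqref{eq:H}, both functions are continuous. The sets
\[
F_k=\big\{T:\ R_k(T)\ge\eta,\ \ r_v(T)\le1/k\text{ for all }|v|<k\big\}
\]
are therefore closed, and they decrease with $k$. A tree lying in all of them would be a theoretical tree with $R_k\ge\eta$ for every $k$. This is impossible, since Condition \ref{cond} and bounded convergence give $R_k\le\int\Delta(f,A_k(\x))^2\,d\x\to0$. By compactness, some $F_k$ is empty. For that $k$, every tree has either $R_k<\eta$ or $k\max_{|v|<k}r_v>1$. In the second case the claim follows from $R_k\le M^2$.
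\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Fix $\eta>0$ and take $k$ from Lemma \ref{lem:compact}. Once $d_n\ge k$ we have $R_{d_n}\le R_k$. There are at most $2^{d_n}$ leaves, so Lemmas \ref{lem:regret} and \ref{lem:compact} give
\[
\int(\widehat f_n-f)^2=R_{d_n}(T_n)+\sum_{\text{leaves }A}|A|(\mu_A-\bar f_A)^2
\le\eta+\frac{CkW^2}{\sqrt n}+\frac{C2^{d_n}W^4}{n}.
\]
By \eqref{eq:size}, the last two terms tend to zero in expectation and almost surely. As $\eta$ is arbitrary, the theorem follows.
\end{proof}

\section{Discussion}

The proof uses little that is specific to XBART. The sampling of cutpoints enters only through Lemma \ref{lem:W}(b), so the theorem also holds when the marginal likelihood is maximized. The leaf values enter only through the bound $|\mu_A-m_A|\lesssim W/\sqrt{N_A+\lambda}$, which the posterior mean and the sample mean also satisfy. Condition \ref{cond} is used once, to show that $R_k\to0$ along each theoretical tree, and this weaker property can replace it.

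Compactness gives no bound on $k$ in terms of $\eta$, so the result, like the original theorem, comes without a rate. It also shares the scope of the original: a single tree, fixed $\sigma^2$ and $\tau$, and no null cutpoint or variable subsampling.

\begin{thebibliography}{99}\small

\bibitem[Breiman et~al.(1984)]{breiman1984}
Breiman, L., J.~Friedman, R.~Olshen, and C.~Stone (1984). \emph{Classification and Regression Trees}. Wadsworth.

\bibitem[Chi et~al.(2022)]{chi2022}
Chi, C.-M., P.~Vossler, Y.~Fan, and J.~Lv (2022). Asymptotic properties of high-dimensional random forests. \emph{Annals of Statistics} 50(6), 3415--3438.

\bibitem[Chipman et~al.(2010)]{chipman2010}
Chipman, H.~A., E.~I. George, and R.~E. McCulloch (2010). BART: Bayesian additive regression trees. \emph{Annals of Applied Statistics} 4(1), 266--298.

\bibitem[Elie-Dit-Cosaque and Maume-Deschamps(2022)]{elie2022}
Elie-Dit-Cosaque, K. and V.~Maume-Deschamps (2022). Random forest estimation of conditional distribution functions and conditional quantiles. \emph{Electronic Journal of Statistics} 16(2). arXiv:2006.06998.

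\bibitem[Gy\"orfi et~al.(2002)]{gyorfi2002}
Gy\"orfi, L., M.~Kohler, A.~Krzy\.zak, and H.~Walk (2002). \emph{A Distribution-Free Theory of Nonparametric Regression}. Springer.

\bibitem[He and Hahn(2023)]{he2023}
He, J. and P.~R. Hahn (2023). Stochastic tree ensembles for regularized nonlinear regression. \emph{Journal of the American Statistical Association} 118, 551--570. arXiv:2002.03375.

\bibitem[He et~al.(2019)]{he2019}
He, J., S.~Yalov, and P.~R. Hahn (2019). XBART: Accelerated Bayesian additive regression trees. In \emph{Proceedings of AISTATS}. arXiv:1810.02215.

\bibitem[Klusowski and Tian(2024)]{klusowski2024}
Klusowski, J.~M. and P.~M. Tian (2024). Large scale prediction with decision trees. \emph{Journal of the American Statistical Association} 119. arXiv:2104.13881.

\bibitem[Mazumder and Wang(2023)]{mazumder2023}
Mazumder, R. and H.~Wang (2023). On the convergence of CART under sufficient impurity decrease condition. arXiv:2310.17114.

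\bibitem[McSherry and Talwar(2007)]{mcsherry2007}
McSherry, F. and K.~Talwar (2007). Mechanism design via differential privacy. In \emph{Proceedings of FOCS}, 94--103.

\bibitem[Scornet et~al.(2015)]{scornet2015}
Scornet, E., G.~Biau, and J.-P. Vert (2015). Consistency of random forests. \emph{Annals of Statistics} 43(4), 1716--1741.

\bibitem[van~der Vaart(1998)]{vaart1998}
van~der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.

\bibitem[Wager and Walther(2015)]{wager2015}
Wager, S. and G.~Walther (2015). Adaptive concentration of regression trees, with application to random forests. arXiv:1503.06388.

\bibitem[Wald(1949)]{wald1949}
Wald, A. (1949). Note on the consistency of the maximum likelihood estimate. \emph{Annals of Mathematical Statistics} 20(4), 595--601.

\bibitem[Xu et~al.(2026)]{xu2026}
Xu, Z., Y.~Cai, and Y.~S. Tan (2026). On stopping rules and spatial adaptation for CART. arXiv:2608.15649.

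\end{thebibliography}

\appendix
\section{Ties in the theoretical split criterion}\label{sec:ties}

This appendix explains the quantifier in Condition \ref{cond}. It plays no part in the proof of Theorem \ref{main}.

\begin{proposition}
Let $p=3$, write $u_j=\x^{(j)}-1/2$, and let
\[
f(\x)=u_1+u_2\big(24(u_1^+)^2+u_3\big),
\]
with independent standard Gaussian errors. There is a theoretical tree in which $\Delta(f,A_k(\x))\to0$ for all $\x\in(0,1)^3$. Nevertheless, $\E\int(\widehat f_n-f)^2$ does not tend to zero for some sequence $d_n\to\infty$ with $2^{d_n}(\log n)^9/n\to0$.
\end{proposition}

\begin{proof}
The means of $f$ given one coordinate are $u_1$, $u_2$ and $0$. At the root $A$, the criterion $H(A,(j,t))$ is therefore $t(1-t)/4$ for $j=1,2$ and zero for $j=3$. The two optimal cutpoints are $(1,1/2)$ and $(2,1/2)$.

\medskip\noindent\emph{After the cutpoint $(2,1/2)$, the variation vanishes.}
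We argue along the lines of \citet[Lemma 1]{scornet2015} and \citet[Lemma 5.2]{elie2022}. Put $G(B)=(\max_cH(B,c)-H(B))/|B|$. Parametrizing $B$ affinely by the unit cube shows that $G$ extends continuously to closed boxes whose sides may have length zero. It also shows that $G(B)=0$ only if the three marginal means of $f$ on $B$ are constant.

Let $B$ be the intersection of the closures of the cells $A_k(\x)$. If $G(B)>0$, then all but finitely many cuts along this branch satisfy $q(1-q)(\bar f_L-\bar f_R)^2\ge G(B)/2$, where $q$ is the fraction of volume sent left and $\bar f_L,\bar f_R$ are the averages on the children. Thus $q$ stays away from $0$ and $1$ and, by uniform continuity of $f$, the length of the side being cut stays away from $0$. Each such cut reduces the sum of the side lengths by at least a fixed amount, which is impossible. So $G(B)=0$.

Let $\bar u_2$ be the mean of $u_2$ on $B$. The first marginal mean is $u_1+24\bar u_2(u_1^+)^2$ plus a constant. It is constant on no interval of positive length, so $u_1$ is constant on $B$. If $\bar u_2=0$, then $u_2=0$ on $B$, because $u_2$ does not change sign there. If $\bar u_2\ne0$, the third marginal forces $u_3$ to be constant, and $f$ equals its second marginal. In both cases $f$ is constant on $B$, and so $\Delta(f,A_k(\x))\to0$.

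\medskip\noindent\emph{After the cutpoint $(1,1/2)$, the error persists.}
On the left half, $f=u_1+u_2u_3$. On any slab $\{\alpha<u_1\le\beta\}$ in this half, only the first marginal mean is nonconstant, so only the first variable is ever cut there. Hence $R_k\ge\int_{u_1\le0}u_2^2u_3^2=1/288$ for every $k$. By compactness, for fixed $k$ we have $R_k\ge1/300$ for every tree whose root is cut on the first variable and whose regrets at depths below $k$ are small enough.

\medskip\noindent\emph{XBART cuts the root on the first variable with limiting probability $1/2$.}
At the root, put $h_n(j,t)=2\sigma^2\ell(A,(j,t))/n$. By \eqref{eq:uniform}, $h_n(3,\cdot)\to0$ uniformly, and for $j=1,2$ the maximizers of $h_n(j,\cdot)$ tend to $1/2$. Uniformly near $t=1/2$,
\[
h_n(j,t)=\frac{s_L^2}{q}+\frac{s_R^2}{1-q}+O_P\Big(\frac{\log n}{n}\Big),
\]
where $nq$ is the count in the left child and $ns_L,ns_R$ are the two response sums. By Donsker's theorem \citep[Chapter 19]{vaart1998}, the process $t\mapsto(q,s_L,s_R)$, centered and multiplied by $\sqrt n$, converges weakly to a Gaussian process with continuous paths. By the delta method, so does $\sqrt n\,\{h_n(j,t)-t(1-t)/4\}$ near $t=1/2$. Since $t(1-t)/4$ is largest at $1/2$, it follows for $j=1,2$ that
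\[
\max_th_n(j,t)=h_n(j,\tfrac12)+o_P(n^{-1/2})
=\frac1{2n}\sum_{i=1}^ny_i\operatorname{sgn}\big(\x_i^{(j)}-\tfrac12\big)-\frac1{16}+o_P(n^{-1/2}),
\]
the last step being a Taylor expansion at $(q,s_L,s_R)=(1/2,-1/8,1/8)$. Thus $\sqrt n$ times the difference of the two maxima converges to a centered, nondegenerate Gaussian law. With probability tending to one, both maxima are attained at candidates. By Lemma \ref{lem:W}(b), the sampled cutpoint is within $2\sigma^2W/n$ of the larger one, which proves the claim.

\medskip
Together with Lemma \ref{lem:regret}, the last two steps show that the fit of any fixed depth $k\ge1$ has $\liminf_n\E\int(\widehat f_n-f)^2\ge1/600$. Letting $d_n$ increase slowly enough completes the proof.
\end{proof}

\end{document}
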